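# Exact and Rate-Optimal Error Bounds for Piecewise Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise sparse attention (PISA) evaluates $k$ key-value blocks exactly and replaces the others by Taylor approximations around their centroids. Its known error bound grows like $e^\eta\eta^2$ in the within-block logit spread $\eta$, and contains a first-order heterogeneity term. We determine the **exact worst-case error** of PISA under the same hypotheses. In particular, $e^\eta\eta^2$ can be replaced by $2(1-\operatorname{sech}\eta)\le\min\{\eta^2,2\}$, and by nothing smaller. We then pass this limit with **PISA-R**, which stores $r$ random tokens per block and has the asymptotic cost of PISA when $r=1$. With top-$k$ selection, its root-mean-square error is $O(\sinh(\eta/2)/\sqrt{kr})$ on every input, with no heterogeneity term. Finally, we prove matching dimension-free lower bounds against arbitrary summaries combined with adaptive block reads. We also show that deterministic summaries with centroid routing admit no dimension-free bound that decays in $k$.

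## 1 Introduction

Block-sparse attention makes long-sequence diffusion transformers affordable, but loses the contribution of the blocks it skips. Li et al. [1] recover much of it from block centroids and one global key-value covariance. In the notation of Section 3.1, their main theorem states

$$
\|\widehat{\boldsymbol o}-\boldsymbol o^\star\|\le \frac{\rho}{1-\zeta}\Big(C_v e^{\eta}\eta^2+\frac{C_qM}{B}\Big). \tag{1}
$$

This guarantee has two limitations. First, it quickly becomes vacuous: at $\eta=4$ the coefficient $e^\eta\eta^2$ exceeds $870$. Second, it adds up the errors of the skipped blocks, so it need not improve as the sequence grows at fixed sparsity. We show that the exponential coefficient is an artifact of the analysis, whereas the lack of decay belongs to the algorithm and is removed by sampling.

We make three contributions.

1. We compute the worst-case error of PISA for every value of the parameters in (1) (Theorem 3.1). At $\eta=4$, the coefficient above drops below $1.93$.
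2. We give a variant whose bound replaces the total tail mass by at most its $\ell_2$ norm over blocks (Theorem 3.2). For fixed sparsity, block size and $\eta$, its error is $O(L^{-1/2})$ at sequence length $L$. The worst-case error of PISA stays bounded away from zero.
3. We prove that this rate is optimal (Theorem 4.1), and that under centroid routing it requires randomization (Theorem 4.2).

## 2 Related Work

**Compensated Sparse Attention.** Centroid and dipole corrections appear in [1, 2]. Later work adds error-aware routing [3], variance corrections [4], and per-cluster output error analysis [5]. DecoupAttn [4] observes that the residuals of skipped blocks tend to cancel. PISA-R enforces such cancellation on every input. We know of no earlier exact worst-case bound for PISA.

**Sampled Attention.** Correcting a cheap predictor by stratified samples is the classical difference estimator [6]. EVA [7] uses control variates for attention, and vAttention [8] combines selection with sampling. The closest guarantee is that of Stratified Sparse Attention [9], which draws individual tokens for each query. Its bound is linear in the largest ratio of true to proposal probability. For centroid proposals this ratio is at least $1$ and can have order $e^\eta$. Our factor $\sinh(\eta/2)$ vanishes with $\eta$ and has half that exponent, and one sample serves all queries.

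**Lower Bounds.** Coreset and streaming bounds [10–12] concern a summary with no later access to the data. The bound in [13] allows adaptive reads but no summary of the values. The bound in [14] allows both, but treats block-local summaries and a 2-Sum task. An obstruction to certifying the error of deterministic eviction appears in [15]. We bound the attention error for a *global* summary together with adaptive reads, which is the systematic data structure model of [16].

## 3 Methodology

### 3.1 Preliminaries

Split $L=NB$ key-value pairs in $\mathbb R^d$ into $N$ blocks of size $B$. Fix a query row $\boldsymbol q$, a selected set of blocks $\mathcal S$, and its nonempty complement $\mathcal U$. Norms are Euclidean or spectral. As in [1], assume $\|\boldsymbol q\|\le C_q$ and $\|\boldsymbol v\|\le C_v$.

Write $\langle\cdot\rangle_j$ for the average over block $j$, and $\bar{\boldsymbol k}_j,\bar{\boldsymbol v}_j$ for its mean key and value. Set

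$$
\delta=\boldsymbol q(\boldsymbol k-\bar{\boldsymbol k}_j)^\top,\quad 
\alpha_j=e^{\boldsymbol q\bar{\boldsymbol k}_j^\top},\quad 
\boldsymbol H_j=B\big\langle(\boldsymbol k-\bar{\boldsymbol k}_j)^\top\boldsymbol v\big\rangle_j,\quad
\bar{\boldsymbol H}=\frac1N\sum_j\boldsymbol H_j .
$$

Dense attention is $\boldsymbol o^\star=\mathcal N^\star/\mathcal D^\star$, where $\mathcal N^\star=\sum e^{\boldsymbol q\boldsymbol k^\top}\boldsymbol v$ and $\mathcal D^\star=\sum e^{\boldsymbol q\boldsymbol k^\top}$. Let $\mathcal N^{\mathcal S},\mathcal D^{\mathcal S}$ be these sums restricted to the selected blocks. PISA returns $\widehat{\boldsymbol o}=\widehat{\mathcal N}/\widehat{\mathcal D}$, where

$$
\widehat{\mathcal N}=\mathcal N^{\mathcal S}+\sum_{j\in\mathcal U}\alpha_j\big(B\bar{\boldsymbol v}_j+\boldsymbol q\bar{\boldsymbol H}\big),\qquad 
\widehat{\mathcal D}=\mathcal D^{\mathcal S}+B\sum_{j\in\mathcal U}\alpha_j .
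$$

Block $j$ has centroid mass $a_j=B\alpha_j/\mathcal D^\star$ and true mass $\pi_j=a_j\langle e^\delta\rangle_j\ge a_j$. The parameters in (1) are

$$
\eta=\max_{\text{tokens in }\mathcal U}|\delta|,\quad
\rho=\sum_{j\in\mathcal U}\pi_j,\quad
\zeta=1-\frac{\widehat{\mathcal D}}{\mathcal D^\star}=\sum_{j\in\mathcal U}(\pi_j-a_j),\quad
M=\max_{j\in\mathcal U}\|\boldsymbol H_j-\bar{\boldsymbol H}\|.
$$

We abbreviate $\mu=C_qM/B$ and $\phi(x)=e^x-1-x\ge0$.

**Key Insights.** Two observations drive the upper bounds.

*(1) The total Taylor remainder equals the missing mass $\zeta$.* Bounding the error of PISA is therefore a scalar moment problem.

*(2) Independent unbiased errors add in squares.* After sampling, the relevant size of the tail is

$$
\sigma^2:=\sum_{j\in\mathcal U}a_j\pi_j\le\sum_{j\in\mathcal U}\pi_j^2\le\rho^2 .
$$

Under *top-$k$ selection*, $\mathcal S$ consists of the $k$ blocks with largest $\alpha_j$. Then $ka_j\le\sum_{i\in\mathcal S}\pi_i=1-\rho$ for $j\in\mathcal U$, so

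$$
a_j\le 1/k\quad(j\in\mathcal U),\qquad \sigma^2\le\rho(1-\rho)/k\le 1/(4k). \tag{2}
$$

### 3.2 Exact Error of PISA

Put $Z=\rho/(\rho-\zeta)$, $f(x)=(1-\zeta)e^x-1-x$ and $f_+=\max\{f,0\}$. For $|x|<\eta$ let

$$
u_0=\frac{\cosh\eta-Z}{\cosh\eta+(x/\eta)\sinh\eta-e^x},\qquad u_\pm=\frac{1-u_0\mp u_0x/\eta}{2}.
$$

Define

$$
\Phi=\max_{|x|<\eta,\ u_\pm\ge0}\big\{u_-f_+(-\eta)+u_0f_+(x)+u_+f_+(\eta)\big\},
$$

with $\Phi=0$ if $\eta=0$.

> **Theorem 3.1 (Exact Worst-Case Error of PISA).** We have $\zeta\le\rho(1-\operatorname{sech}\eta)$ and
> $$
> \|\widehat{\boldsymbol o}-\boldsymbol o^\star\|
> \le\frac{\rho-\zeta}{1-\zeta}\,(2C_v\Phi+\mu)
> \le\frac{2C_v\zeta+(\rho-\zeta)\mu}{1-\zeta}
> \le\frac{\rho}{1-\zeta}\Big(2C_v(1-\operatorname{sech}\eta)+\mu\Big).
> $$
> The first bound is exact. Given $\eta>0$, $0<\rho<1$, $0<\zeta\le\rho(1-\operatorname{sech}\eta)$ and $\mu\ge0$, there are inputs with $d=1$ and $B\to\infty$ whose parameters converge to these values and whose error converges to that bound. In the last bound, $2(1-\operatorname{sech}\eta)$ cannot be decreased at any $\eta>0$.

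The proof is in Appendix A.

**Selection Alone Gives No Decay.** Take $d=1$, $\boldsymbol q=1$, even $B$ and $N$, and $k\le N/4$. In every block let $\delta=\pm\eta$ equally often. Give half the blocks centroid $0$ and values $C_v\operatorname{sign}\delta$. Give the others centroid $-\Lambda$ and values $-C_v\operatorname{sign}\delta$. Then $\bar{\boldsymbol H}=0$ and $\bar{\boldsymbol v}_j=0$.

Let $\Lambda\to\infty$, so that $\boldsymbol o^\star\to C_v\tanh\eta$. If $k'\le k$ blocks of the first kind are selected, then

$$
\widehat{\boldsymbol o}\to \frac{C_vk'\sinh\eta}{k'\cosh\eta+N/2-k'}\le C_v\tanh(\eta/2).
$$

Thus under any selection rule PISA has worst-case error at least $C_v(\tanh\eta-\tanh(\eta/2))$, however large $k$ is.

### 3.3 Sampled Hybrid Approximation

**Formulation.** Draw $r$ tokens from each block, independently and uniformly with replacement. The draws are made once for all queries and do not influence $\mathcal S$. Write $\langle\cdot\rangle'_j$ for the sample average.

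The true first-order term $\sum_{\mathcal U}\alpha_j\boldsymbol q\boldsymbol H_j$ lies in the ball $\mathcal B$ with center $\boldsymbol q\bar{\boldsymbol H}\sum_{\mathcal U}\alpha_j$ and radius $\|\boldsymbol q\|M\sum_{\mathcal U}\alpha_j$. PISA uses the center of this ball. We instead project a sampled estimate onto it, and we also sample the Taylor remainder:

$$
\begin{aligned}
\widetilde{\mathcal N}&=\mathcal N^{\mathcal S}+B\sum_{j\in\mathcal U}\alpha_j\big(\bar{\boldsymbol v}_j+\langle\phi(\delta)\boldsymbol v\rangle'_j\big)+\operatorname{Proj}_{\mathcal B}\Big(B\sum_{j\in\mathcal U}\alpha_j\langle\delta\boldsymbol v\rangle'_j\Big),\\
\widetilde{\mathcal D}&=\widehat{\mathcal D}+B\sum_{j\in\mathcal U}\alpha_j\langle\phi(\delta)\rangle'_j .
\end{aligned}
$$

The PISA-R output $\widetilde{\boldsymbol o}$ is the projection of $\widetilde{\mathcal N}/\widetilde{\mathcal D}$ onto the ball of radius $C_v$ about the origin.

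**Error Analysis.** The following is proved in Appendix B.

> **Theorem 3.2 (Total Error of PISA-R).**
>
> (a) For every draw, $\|\widetilde{\boldsymbol o}-\boldsymbol o^\star\|\le(\rho-\zeta)(C_ve^\eta\eta^2+2\mu)$.
>
> (b) For every selected set,
> $$
> \big(\mathbb E\|\widetilde{\boldsymbol o}-\boldsymbol o^\star\|^2\big)^{1/2}\le\frac{C_v\sigma}{\sqrt r}\,e^{\eta/2}\min\{\eta^2,2\}+\min\Big\{\frac{C_v\sigma\eta}{\sqrt r},\ 2(\rho-\zeta)\mu\Big\}.
> $$
>
> (c) Under top-$k$ selection,
> $$
> \big(\mathbb E\|\widetilde{\boldsymbol o}-\boldsymbol o^\star\|^2\big)^{1/2}\le\frac{3C_v\sinh(\eta/2)}{\sqrt{kr}} .
> $$
> Moreover, for any $L$ fixed queries, with probability at least $1-\beta$ every query $t$ has error at most $10\,C_v\sinh(\eta_t/2)\sqrt{\ln(6L/\beta)/(kr)}$.

Part (a) says that no draw exceeds twice the bound (1). Part (c) involves neither $M$, $C_q$ nor $1/(1-\zeta)$.

**Cost and Shared Selection.** A query costs $O((|\mathcal S|B+rN+d)d)$ operations, which for $r=1$ is the order of PISA's cost. The norms $\|\boldsymbol H_j-\bar{\boldsymbol H}\|$ are already computed by PISA's router.

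Parts (a) and (b) also cover masks shared by $B$ queries. For example, select the $k$ blocks with largest $\max_t\big(\alpha_{t,j}/\sum_i\alpha_{t,i}\big)$. These scores dominate each query's $a_j$ and sum to at most $B$. Hence $\sigma^2\le B/k$, and the decay in $k$ persists.

## 4 Optimality

### 4.1 Setup

Let $b,k\ge1$ be integers. A **$(b,k)$-scheme** first computes a summary of $bNd$ bits, as an arbitrary function of all keys and values. It then receives a query, the summary and the key centroids. It reads at most $k$ blocks adaptively and returns a vector. Computation and shared randomness are free. PISA is such a scheme when $N\ge d$, with $b$ proportional to the word length.

A scheme is **key-aware** if it is also given every key for free. It uses **centroid routing** if its reads depend on the query only through $(\alpha_j)_j$.

The error $\mathcal E$ of a scheme is the supremum of its root-mean-square error over inputs and queries with $\|\boldsymbol v\|\le C_v$ and $|\delta|\le\eta$ in every block. A bound on $\|\boldsymbol q\|$ would be no restriction, since keys and queries can be rescaled inversely.

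Below, $c,C>0$ are absolute constants, $\eta>0$, $B\ge Cb$ is a power of two, and

$$
\Delta=\frac{\sinh(\eta/2)}{\sqrt{kb}} .
$$

### 4.2 Lower Bounds

> **Theorem 4.1 (Optimal Rate).**
>
> (a) Let $N\ge Ck$ and $d\ge Ckb$. Every key-aware scheme has $\mathcal E\ge cC_v\min\{\Delta,k^{-1/2}\}$. If it uses centroid routing, then $\mathcal E\ge cC_v\min\{\Delta,1\}$.
>
> (b) Let $N\ge3k^3$ and $d\ge Cb$. Every key-aware scheme that uses top-$k$ selection has $\mathcal E\ge cC_v\min\{\Delta,k^{-1/2}\}$.
>
> (c) On inputs with all $\boldsymbol H_j=0$, parts (a) and (b) hold with $(1-e^{-\eta})\Delta$ in place of $\Delta$.
>
> (d) If $b\ge C\ln(2+1/\eta)$, both bounds in (a) are attained up to absolute constants. The rate $\Delta$ is attained by a rounded form of PISA-R.

Part (b) applies at a fixed head dimension as $k\to\infty$. Part (c) matches the factor $e^{\eta/2}\min\{\eta^2,2\}$ in Theorem 3.2(b).

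> **Theorem 4.2 (Randomization Is Necessary).** Let $N\ge Ck$ and $d\ge C(k+b)$. Every deterministic $(b,k)$-scheme that uses centroid routing and is not key-aware has $\mathcal E\ge cC_v\tanh(\eta)/b$.

This bound is independent of $k$. On the inputs that prove it, a token takes $O(d)$ bits to store, so sampling achieves $O(C_v\Delta)$ for $b\ge C$ without free keys. Both theorems are proved in Appendix C.

## 5 Conclusion

We found the exact worst-case error of PISA and showed that one random token per block gives an optimally decaying error. The results are theoretical, and we report no kernel timings or generation experiments. The constants in the lower bounds are not optimized, and the bounds for general routers need $d$ to grow with $k$. The lower bounds do not cover methods that regroup tokens or build their summaries from the queries.

## References

[1] H. Li, S. Shao, W. Zhong, Z. Zhou, L. Bai, H. Xiong, Z. Xie. PISA: Piecewise sparse attention is wiser for efficient diffusion transformers. arXiv:2602.01077.

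[2] Multipole semantic attention: A fast approximation of softmax attention for pretraining. arXiv:2509.10406.

[3] X. Zhou et al. SVG-EAR: Parameter-free linear compensation for sparse video generation via error-aware routing. arXiv:2603.08982.

[4] Y. Li et al. DecoupAttn: Decoupled sparse attention for training-free acceleration of video diffusion. arXiv:2611.05917.

[5] SIEVE: Estimate-aware clustering in the query-induced space for sparse attention. arXiv:2612.40324.

[6] C.-E. Särndal, B. Swensson, J. Wretman. *Model Assisted Survey Sampling*. Springer, 1992.

[7] L. Zheng, J. Yuan, C. Wang, L. Kong. Efficient attention via control variates. ICLR, 2023.

[8] A. Desai et al. vAttention: Verified sparse attention via sampling. ICLR, 2026.

[9] S. Joshi et al. Stratified sparse attention: Reducing the sparse-to-dense gap at extreme sparsity. arXiv:2610.28441.

[10] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

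[11] J. Y. Chen et al. Towards tight bounds for streaming attention. arXiv:2606.07205.

[12] J. Y. Chen et al. Attention under bounded key-query similarity: Space complexity and transformer anisotropy. arXiv:2610.35020.

[13] R. Li. Certified sparse attention via perturbed retrieval. arXiv:2610.24991.

[14] X. Ye et al. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763.

[15] P. Xie, A. Alanwar. Error certificates for KV-cache eviction via randomized design. arXiv:2607.21475.

[16] A. Gál, P. B. Miltersen. The cell probe complexity of succinct data structures. *Theoret. Comput. Sci.*, 2007.

[17] S. Karlin, W. Studden. *Tchebycheff Systems*. Interscience, 1966.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[19] K. Marton. A measure concentration inequality for contracting Markov chains. *GAFA*, 1996.

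[20] B. Chazelle, A. Lvov. A trace bound for the hereditary discrepancy. *Discrete Comput. Geom.*, 2001.

[21] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## Appendix A. Error Analysis of PISA

**Notation.** Put $\lambda=1-\zeta$. Call a random variable $\xi$ *feasible* if $|\xi|\le\eta$, $\mathbb E\xi=0$ and $\mathbb Ee^\xi=Z$. We first solve a moment problem of the classical type studied in [17].

**Lemma A.1.** If $1<Z\le\cosh\eta$ and $0<\lambda<1$, the maximum of $\mathbb Ef_+(\xi)$ over feasible $\xi$ is $\Phi$.

*Proof.* The numbers $u_-,u_0,u_+$ are the unique masses on $-\eta,x,\eta$ that satisfy the constraints, and they are nonnegative for $x=0$. So it suffices to find a maximizer with at most one atom in $(-\eta,\eta)$ and all other mass at $\pm\eta$. Some maximizer exists by weak compactness.

Let $\mathcal K$ be the convex hull of the arc $\{(x,e^x):|x|\le\eta\}$. Its boundary consists of the arc and one chord. Regard $f$ as an affine function of $(x,e^x)$, and the maximizer as a law on $\mathcal K$ with mean $(0,Z)$. Modify this law in three steps.

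1. Collapse its parts on $\{f>0\}$ and $\{f\le0\}$ to their barycenters.
2. Spread the mass along a line through these barycenters to the boundary of $\mathcal K$, preserving the mean.
3. Split any atom on the chord between the ends of the arc, preserving the mean.

The first step preserves $\mathbb Ef_+$, and by convexity the others cannot decrease it. We are done unless the result has exactly two atoms $x_0,x_1$, both interior. In that case $x_0x_1<0$.

If $f(x_0)f(x_1)\ge0$, the maximum is $(\lambda Z-1)_+$. By Jensen's inequality every feasible law attains it, including the one on $\{-\eta,0,\eta\}$.

Otherwise, say $f(x_1)>0>f(x_0)$. Vary the two locations and the two masses subject to the three constraints. The constraint gradients are independent, because a nonzero combination of $1,x,e^x$ cannot have two double zeros. Lagrange multipliers therefore give $h(x)=A-\theta x+A'e^x$ such that $h$ has a double zero at $x_0$ and $h-f$ has one at $x_1$. These four conditions read

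$$
A'=\theta e^{-x_0},\quad A+\theta=\theta x_0,\quad \lambda-A'=(1-\theta)e^{-x_1},\quad A+\theta=-(1-\theta)x_1 .
$$

Thus $\theta x_0+(1-\theta)x_1=0$, which forces $0<\theta<1$. By convexity, $\lambda=\theta e^{-x_0}+(1-\theta)e^{-x_1}\ge1$, a contradiction. ∎

**Proof of Theorem 3.1.** *Upper bounds.* Choose $j\in\mathcal U$ with probability $a_j/(\rho-\zeta)$, and let $\xi$ be $\delta$ at a uniform token of block $j$. This variable is feasible. Bounding $e^x$ by its chord gives $Z\le\cosh\eta$, which is the stated bound on $\zeta$. If $\eta>0$, then $\zeta>0$ and Lemma A.1 applies. If $\eta=0$, then $f_+(\xi)=0$.

Let $\boldsymbol o^{(1)}$ be the PISA output with $\boldsymbol H_j$ in place of $\bar{\boldsymbol H}$ in block $j$. It gives an unselected token the weight $a_j(1+\delta)/(B\lambda)$, and a selected token its dense weight divided by $\lambda$. These weights sum to one.

Hence $\boldsymbol o^\star-\boldsymbol o^{(1)}=\sum_i c_i\boldsymbol v_i$ with $\sum_i c_i=0$. Here $c_i\le0$ on selected tokens and $c_i=a_jf(\delta)/(B\lambda)$ on the others. Therefore

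$$
\|\boldsymbol o^\star-\boldsymbol o^{(1)}\|\le 2C_v\sum_i(c_i)_+=\frac{2C_v(\rho-\zeta)}{\lambda}\,\mathbb Ef_+(\xi)\le\frac{2C_v(\rho-\zeta)}{\lambda}\,\Phi .
$$

Also,

$$
\boldsymbol o^{(1)}-\widehat{\boldsymbol o}=\frac1{B\lambda}\sum_{j\in\mathcal U}a_j\,\boldsymbol q(\boldsymbol H_j-\bar{\boldsymbol H}) \tag{3}
$$

has norm at most $(\rho-\zeta)\mu/\lambda$. This proves the first bound. Since $f_+\le\phi$, we have $\Phi\le Z-1=\zeta/(\rho-\zeta)$, which gives the second. The bound on $\zeta$ gives the third.

*Exactness.* Take $d=1$, $\boldsymbol q=C_q$, $N=3$ and $\mathcal U=\{1\}$. Let $\xi$ be a maximizer from Lemma A.1.

- **Block 1.** Round the masses of $\xi$ to multiples of $1/B$, move one token to $\eta$, and subtract the mean, which is $O(\eta/B)$. Use these numbers as the $\delta$'s. Set $B\alpha_1=\rho-\zeta$ and $\boldsymbol v=C_v\operatorname{sign}f(\delta)$.
- **Block 2.** Use equal keys of total weight $1-\rho$, and values $-C_v$.
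- **Block 3.** Use two tokens with key residuals $\pm y$ and values $\pm C_v$, with all other residuals and values zero. Since $\boldsymbol H_3=2yC_v$, we can choose $y$ so that $\boldsymbol H_1-\bar{\boldsymbol H}=B\mu/C_q$. Then lower the centroid until the block has total weight below $1/B$.

As $B\to\infty$, we have $\mathcal D^\star\to1$ and all parameters converge to the prescribed values. Using $(\rho-\zeta)\mathbb Ef(\xi)=\zeta(1-\rho)$, we obtain

$$
\boldsymbol o^\star-\boldsymbol o^{(1)}\to\frac{C_v}{\lambda}\big((\rho-\zeta)\mathbb E|f(\xi)|+\zeta(1-\rho)\big)=\frac{2C_v(\rho-\zeta)}{\lambda}\Phi .
$$

The term (3) tends to $(\rho-\zeta)\mu/\lambda$, with the same sign. So the first bound is exact.

Finally, take $\mu=0$ and $\zeta=\rho(1-\operatorname{sech}\eta)$, and let $\rho\to0$. Then $\Phi\to\cosh\eta-1$, and the ratio of the first bound to the last tends to one. ∎

## Appendix B. Error Analysis of PISA-R

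**Notation.** By scaling, assume $C_v=1$. Put $\theta=\sinh(\eta/2)$, so that $\eta\le2\theta$ and $\phi(\eta)\le\phi(\eta)+\phi(-\eta)=4\theta^2$. Let $E_0,E_1,E_2$ be the sampling errors

$$
\sum_{j\in\mathcal U}a_j\big(\langle Y\rangle'_j-\langle Y\rangle_j\big)\qquad\text{for } Y=\phi(\delta),\ \ \delta\boldsymbol v,\ \ \phi(\delta)\boldsymbol v,\ \text{respectively}.
$$

**Lemma B.1.** For any vector $\widetilde{\mathcal N}$ and any $\widetilde{\mathcal D}>0$, the projection $\boldsymbol z$ of $\widetilde{\mathcal N}/\widetilde{\mathcal D}$ onto the unit ball satisfies

$$
\mathcal D^\star\|\boldsymbol z-\boldsymbol o^\star\|\le\|\widetilde{\mathcal N}-\mathcal N^\star\|+|\widetilde{\mathcal D}-\mathcal D^\star| .
$$

*Proof.* Since $\boldsymbol o^\star$ lies in the ball, $(\widetilde{\mathcal N}-\widetilde{\mathcal D}\boldsymbol z)\cdot(\boldsymbol z-\boldsymbol o^\star)\ge0$. Hence

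$$
\mathcal D^\star\|\boldsymbol z-\boldsymbol o^\star\|^2=(\mathcal D^\star\boldsymbol z-\mathcal N^\star)\cdot(\boldsymbol z-\boldsymbol o^\star)\le\big(\widetilde{\mathcal N}-\mathcal N^\star-(\widetilde{\mathcal D}-\mathcal D^\star)\boldsymbol z\big)\cdot(\boldsymbol z-\boldsymbol o^\star).
$$

Apply Cauchy–Schwarz and $\|\boldsymbol z\|\le1$. ∎

**Proof of Theorem 3.2.** The true first-order term lies in $\mathcal B$. After projection, the error in that term is therefore at most both the unprojected error and the diameter of $\mathcal B$. Lemma B.1 gives

$$
\|\widetilde{\boldsymbol o}-\boldsymbol o^\star\|\le|E_0|+\|E_2\|+\min\{\|E_1\|,\,2(\rho-\zeta)\mu\}. \tag{4}
$$

(a) Put $\zeta'=\sum_{\mathcal U}a_j\langle\phi\rangle'_j$. Then

$$
|E_0|+\|E_2\|\le|\zeta'-\zeta|+\zeta'+\zeta=2\max\{\zeta,\zeta'\}\le2(\rho-\zeta)\phi(\eta)\le(\rho-\zeta)e^\eta\eta^2 .
$$

(b) Since $\langle e^\delta\rangle_j\le\cosh\eta$, we have

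$$
a_j\langle\phi^2\rangle_j\le\phi(\eta)(\pi_j-a_j)\le\phi(\eta)(1-\operatorname{sech}\eta)\,\pi_j .
$$

Independence of the draws now gives

$$
\max\{\mathbb EE_0^2,\ \mathbb E\|E_2\|^2\}\le\phi(\eta)(1-\operatorname{sech}\eta)\frac{\sigma^2}{r},\qquad \mathbb E\|E_1\|^2\le\frac{\eta^2\sigma^2}{r}. \tag{5}
$$

Both $e^{-\eta}\phi(\eta)$ and $1-\operatorname{sech}\eta$ are at most $\min\{\eta^2/2,1\}$. Apply Minkowski's inequality to (4).

(c) By (2), each second moment in (5) is at most $\theta^2/(kr)$. This proves the first claim.

For the second we use the Hilbert-space Bernstein inequality [18]. A sum of independent centered vectors with norms at most $R$ and total variance at most $V$ has norm at most $\sqrt{2Vu}+2Ru/3$, with probability at least $1-2e^{-u}$.

By (2), we may take $R=8\theta^2/(kr)$ for $E_0$ and $E_2$, and $R=4\theta/(kr)$ for $E_1$. Put $\epsilon=\theta\sqrt{u/(kr)}$. With probability at least $1-6e^{-u}$,

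$$
\max\{|E_0|,\|E_2\|\}\le\sqrt2\,\epsilon+\tfrac{16}3\epsilon^2,\qquad \|E_1\|\le\big(\sqrt2+\tfrac83\big)\epsilon .
$$

The last bound uses Bernstein's inequality if $u\le kr$, and $\|E_1\|\le2\eta\le4\epsilon$ otherwise. If $\epsilon\le1/5$, then (4) is at most $10\epsilon$. If $\epsilon>1/5$, the error is at most $2<10\epsilon$. Take $u=\ln(6L/\beta)$ and a union bound over the queries. ∎

## Appendix C. Proofs of Optimality

**Notation.** Assume $C_v=1$, and measure information in nats. Let $s$ be the power of two in $[1024b,2048b)$, and put

$$
n=1024k,\qquad m=ns,\qquad G=\lfloor N/n\rfloor\ge N/(2n).
$$

Each data-carrying block consists of $s$ *pairs* of tokens with opposite key residuals, each pair repeated $B/(2s)$ times. Centroids and residuals occupy disjoint coordinates.

Except in the proof of Theorem 4.1(b), the blocks form groups $g=1,\dots,G$ of $n$ blocks each. Leftover blocks have zero keys and values. Centroids in group $g$ begin with $(g,g^2)$, and a query *aimed at* $g$ begins with $(2\Lambda g,-\Lambda)$. These coordinates give group $g'$ the logit $\Lambda(g^2-(g-g')^2)$.

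Each construction has finitely many inputs. For large $\Lambda$, all their dense outputs are within any prescribed $\epsilon$ of their limits. We argue with the limits, obtain bounds on $\mathcal E+\epsilon$ that do not depend on $\Lambda$, and let $\epsilon\to0$.

We repeatedly use *superadditivity*: the divergence of a law from a product measure is at least the sum of the divergences of its marginals on disjoint sets of coordinates.

### C.1 Two Lemmas

Suppose that block $(g,j)$ is determined by a uniform array $X_{g,j}\in\{0,1\}^{s\times d'}$, where $d'\ge d/2$, and that the query aimed at $g$ is determined by $W_g$. Assume that all these variables are independent, and that the information given free to the scheme does not depend on $X$.

Fix the scheme's randomness and run it separately on the $G$ queries. Let $T$ be the set of data-carrying blocks read, and let $\Pi=(\text{summary},T,X_T)$. The first lemma is the usual rectangle argument from communication complexity.

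**Lemma C.1.** Given $\Pi$, the variables $X$ and $W$ are independent. Moreover,

$$
I(X;\Pi)\le Gnsd'/256,\qquad I(W;\Pi)\le Gn/128 .
$$

*Proof.* Suppose $(x,w)$ and $(x',w')$ give the same $\Pi$. Then $x$ and $x'$ have the same summary and agree on $T$, so the runs on $(x',w)$ and $(x,w)$ coincide step by step. Each level set of $\Pi$ is therefore a product set, which gives conditional independence.

Given $W$, the summary and the successive contents of at most $Gk$ reads determine $\Pi$. Since $X$ and $W$ are independent,

$$
I(X;\Pi)\le H(\Pi\mid W)\le(bNd+Gksd')\ln2\le Gnsd'\Big(\frac{4b}s+\frac kn\Big)\ln 2\le\frac{Gnsd'}{256}.
$$

Given $X$, the set $T$ determines $\Pi$. Hence

$$
I(W;\Pi)\le H(T\mid X)\le\ln\sum_{i\le Gk}\binom{Gn}{i}\le Gk\ln\frac{en}k\le\frac{Gn}{128}.\qquad∎
$$

The second lemma says that a small amount of information leaves variance in most directions. It is in the spirit of Marton's transport inequality [19].

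**Lemma C.2.** Let $Y$ be a random binary vector whose law has divergence $\mathsf K$ from the product Bernoulli$(p)$ law, and put $\tau^2=p(1-p)$. Then $\operatorname{Cov}(Y)\succeq\frac{\tau^2}4Q$ for an orthogonal projection $Q$ of corank at most $4\mathsf K/\tau^2$.

*Proof.* Let $p_i=\Pr(Y_i=1\mid Y_{<i})$ and $\tau_i=\sqrt{p_i(1-p_i)}$. Set $z_i=(Y_i-p_i)/\tau_i$, using an independent random sign if $\tau_i=0$. The $z_i$ are martingale differences of conditional variance one, so $\operatorname{Cov}(z)=I$.

Write $Y_i=p+\tau z_i+\varepsilon_i$, and put $\beta_i=\sqrt{pp_i}+\sqrt{(1-p)(1-p_i)}$. Then

$$
\mathbb E[\varepsilon_i^2\mid Y_{<i}]=(p_i-p)^2+(\tau_i-\tau)^2=1-\beta_i^2\le-2\ln\beta_i\le \mathrm{KL}(p_i\,\|\,p),
$$

where the last step is Jensen's inequality. The chain rule gives $\mathbb E\|\varepsilon\|^2\le\mathsf K$.

Let $I-Q$ project onto the eigenvectors of $\operatorname{Cov}(Y)$ with eigenvalue below $\tau^2/4$, and let $u$ be its rank. Apply $I-Q$ to $\tau z=(Y-\mathbb EY)-(\varepsilon-\mathbb E\varepsilon)$ and take $L^2$ norms. This gives $\tau\sqrt u\le\tau\sqrt u/2+\sqrt{\mathsf K}$. ∎

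### C.2 Proof of Theorem 4.1

Put $p=e^{-\eta}/2$ and $\kappa=2\cosh\eta-2\le e^\eta$. Then

$$
p(1-p)\ge e^{-\eta}/4,\qquad (e^\eta-1)^2p(1-p)\ge\sinh^2(\eta/2). \tag{6}
$$

**Part (a).** Assume first that $e^\eta\le s$. Number the pairs in each group by $i\in[m]$. Pair $i$ of group $g$ has key residuals $+\mathbf e_i$ and $-\mathbf e_i$, with respective values

$$
\boldsymbol v_{g,i}=(2X_{g,i}-\mathbf 1)/\sqrt d\quad\text{and}\quad 0,
$$

where $X_{g,i}\in\{0,1\}^d$ is uniform. The keys use $m+2\le d$ coordinates and do not depend on $X$.

The query aimed at $g$ equals $\eta W_g$ on the residual coordinates, where $W_g\sim\text{Bernoulli}(p)^m$. Its limiting output is

$$
\boldsymbol o_g=\frac1{D_g}\sum_i\omega_i\boldsymbol v_{g,i},\qquad \omega=\mathbf 1+(e^\eta-1)W_g,\qquad D_g=2m+\kappa\|W_g\|_1 .
$$

We have $\mathbb ED_g^2\le(5m/2)^2+e^\eta m/2\le7m^2$. The error guarantee holds for each fixed input, so the scheme's answer $\boldsymbol y_g$ satisfies

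$$
\mathbb E\big[D_g^2\|\boldsymbol y_g-\boldsymbol o_g\|^2\big]\le7m^2\mathcal E^2 . \tag{7}
$$

Now fix the scheme's randomness. Let $A_g=\operatorname{Cov}(W_g\mid\Pi)$. For each value coordinate $\nu\in[d]$, let $\Sigma_{g,\nu}=\operatorname{Cov}((X_{g,i,\nu})_{i\in[m]}\mid\Pi)$.

The answer is a function of $(\Pi,W)$, and no such function has smaller squared error than the conditional mean. By conditional independence,

$$
\mathbb E\big[D_g^2\|\boldsymbol y_g-\boldsymbol o_g\|^2\big]\ge\frac4d\sum_\nu\mathbb E\,\omega^\top\Sigma_{g,\nu}\,\omega\ge\frac{4(e^\eta-1)^2}{d}\sum_\nu\mathbb E\operatorname{tr}(A_g\Sigma_{g,\nu}). \tag{8}
$$

Lemma C.2 gives projections with $A_g\succeq\frac{p(1-p)}4Q_g$ and $\Sigma_{g,\nu}\succeq\frac1{16}Q'_{g,\nu}$. By Lemma C.1 and superadditivity, their coranks, averaged over $\Pi$, $g$ and $\nu$, are at most

$$
16e^\eta\cdot\frac n{128}\le\frac m8\qquad\text{and}\qquad16\cdot\frac m{256}=\frac m{16}.
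$$

The trace $\operatorname{tr}(Q_gQ'_{g,\nu})$ is at least $m$ minus the two coranks, so its average is at least $m/2$. By (6), the average of (8) over $g$ is at least $m\sinh^2(\eta/2)/32$. Averaging over the scheme's randomness and comparing with (7) gives

$$
\mathcal E^2\ge\frac{\sinh^2(\eta/2)}{224\,m}. \tag{9}
$$

This is $\mathcal E\ge c\Delta$. If $e^\eta>s$, use the construction with spread $\ln s$. Since $\sinh^2(\frac12\ln s)\ge s/5$, we get $\mathcal E\ge c/\sqrt k$.

Under centroid routing the reads do not depend on $W$, because the centroid scores do not. Thus $I(W;\Pi)=0$ and $Q_g=I$, so (9) holds whenever $e^\eta\le m$. For larger $\eta$, spread $\ln m$ gives $\mathcal E\ge c$.

**Part (b).** We use the standard point-line grid and a trace estimate of the kind used in [20]. As before, it suffices to treat $e^\eta\le s$.

Let $k$ *decoy* blocks have zero keys and values. Put $h=\lfloor(N-k)/(2k)\rfloor$, so that $h\ge k^2$ and $h\ge N/(6k)$. Index $2kh$ blocks by the points $(x,y)\in[k]\times[2h]$, with centroids $(1,x,y,x^2,xy,y^2)$. In each of them, pair $i\in[s]$ has residuals $\pm\mathbf e_i$ and random values as in (a). Leftover blocks get the centroid of the point $(0,0)$, with zero residuals and values. This uses $s+6\le d$ coordinates.

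Choose a line $\ell:y=ax+a'$ with $(a,a')$ uniform in $[k]\times[h]$. It contains exactly $k$ grid points and misses $(0,0)$. Let the query give the centroid logits $-1-\Lambda(y-ax-a')^2$, and let its residual part be $\eta W$ with $W\sim\text{Bernoulli}(p)^s$.

Top-$k$ selection reads only the decoys, so the scheme learns about $X$ only from the summary. The limiting output has coefficient vector $(\mathbf 1_\ell\otimes\omega)/D$, where

$$
\omega=\mathbf 1+(e^\eta-1)W,\qquad D=k\big((2e+2)s+\kappa\|W\|_1\big),\qquad \mathbb ED^2\le64k^2s^2 .
$$

Let $P=\mathbb E\,\mathbf 1_\ell\mathbf 1_\ell^\top$, so $\operatorname{tr}P=k$. Two independent lines coincide with probability $1/(kh)$. Distinct lines share at most one grid point, and a shared point occurs with probability at most $k/h$. Hence

$$
\|P\|_F^2=\mathbb E|\ell\cap\ell'|^2\le2k/h\le12k^2/N .
$$

For each value coordinate, Lemma C.2 bounds the covariance of the bits given the summary from below by $Q/16$. By superadditivity, the corank $u$ of $Q$ averages at most $16bN\ln2\le12bN$. Cauchy–Schwarz gives

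$$
\operatorname{tr}\big((P\otimes I_s)Q\big)\ge ks-\sqrt{us}\,\|P\|_F,
$$

whose average is at least $ks-12k\sqrt{bs}\ge ks/2$.

By (6), the second-moment matrix of $\mathbf 1_\ell\otimes\omega$ dominates $\sinh^2(\eta/2)\,P\otimes I_s$. The argument of (7) and (8) now yields $64k^2s^2\mathcal E^2\ge ks\sinh^2(\eta/2)/8$, as required.

**Part (c).** In either construction, give both tokens of a pair the same random value. Then every $\boldsymbol H_j$ vanishes and $\omega=2\cdot\mathbf 1+\kappa W$. The only change is that $e^\eta-1$ becomes $\kappa=(1-e^{-\eta})(e^\eta-1)$.

**Part (d).** Returning zero has error at most $1$. A key-aware scheme can also draw $k$ blocks independently from $(\pi_j)_j$ and average their within-block attention outputs. This estimate is unbiased and has error at most $k^{-1/2}$.

For the rate $\Delta$, use PISA-R with top-$k$ selection and omit $\operatorname{Proj}_{\mathcal B}$. The proof of Theorem 3.2(c) is unaffected. Block $j$ then contributes $B\alpha_j(\bar{\boldsymbol v}_j+\langle(e^\delta-1)\boldsymbol v\rangle'_j)$ to the numerator. The sample positions come from the shared randomness.

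Store each mean and each sampled value by independent unbiased rounding of its coordinates to adjacent multiples of $\gamma/\sqrt d$. The rounding error has norm at most $\gamma$. The resulting integer vector has $\ell_1$ norm at most $d(1+1/\gamma)$, so it has at most $(2e(2+1/\gamma))^d$ possible values.

Take $\gamma=1$ for samples and $\gamma=\eta/\sqrt r$ for means. This costs $O(d(r+\ln(2+1/\eta)))$ bits per block, so we may take $r$ proportional to $b$.

Rounding adds to $\widetilde{\mathcal N}/\mathcal D^\star$ an error of mean square at most

$$
\frac1r\sum_{j\in\mathcal U}a_j^2\big(\eta^2+\langle(e^\delta-1)^2\rangle_j\big)\le\frac{20\sigma^2\sinh^2(\eta/2)}r .
$$

Here we used $(e^\delta-1)^2\le2\delta^2+2\phi(\delta)^2$ and the estimates leading to (5). Lemma B.1 and (2) give total error $O(\Delta)$. ∎

### C.3 Proof of Theorem 4.2

We now hide the random bits in the keys. Put $d'=d-n-2\ge d/2$. Block $(g,j)$ has centroid $(g,g^2,\mathbf e_j)$. Its pair $i\in[s]$ has residuals $\pm(2X_{g,j,i}-\mathbf 1)\in\{\pm1\}^{d'}$ and values $\pm\mathbf e_i$.

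For $w\in\{0,1\}^n$ and $\nu\in[d']$, consider the query

$$
\boldsymbol q(g,w,\nu)=\big(2\Lambda g,\,-\Lambda,\,-\Lambda(\mathbf 1-w),\,\eta\,\mathbf e_\nu\big).
$$

If $w\ne0$, coordinate $i$ of its limiting output is

$$
\frac{\tanh\eta}{s\|w\|_1}\sum_jw_j\,(2X_{g,j,i,\nu}-1). \tag{10}
$$

Under centroid routing, the reads do not depend on $\nu$. Apply Lemma C.1 with each $W_g$ uniform.

By superadditivity and averaging, we can fix a value of $\Pi$ and indices $(g,i,\nu)$ for which the conditional laws of $(X_{g,j,i,\nu})_{j\in[n]}$ and $W_g$ have total divergence from uniform at most

$$
n/256+n/128<n/72 .
$$

Their supports $\mathcal X,\mathcal W\subseteq\{0,1\}^n$ therefore have density at least $e^{-n/72}$.

For uniform $y\in\{0,1\}^n$ and a function $F$ that is $1$-Lipschitz in Hamming distance, McDiarmid's inequality [21] states that $\Pr(F\le\mathbb EF-t)\le e^{-2t^2/n}$. Apply it to the distance from either support, with $t=\mathbb EF$. The mean distance is then at most $n/12$.

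Let $w\in\mathcal W$ and $x\in\mathcal X$ be nearest to $y$, and let $x'\in\mathcal X$ be nearest to $\mathbf 1-y$. Changing one bit of any of these three vectors changes $w\cdot(x-x')$ by at most one, so

$$
\mathbb E\,[\,w\cdot(x-x')\,]\ge\frac n2-3\cdot\frac n{12}=\frac n4 .
$$

Fix a triple with $w\cdot(x-x')\ge n/4$. The level set of $\Pi$ is a product set, so $x$ and $x'$ extend to two inputs that both produce this $\Pi$ with one common $W$ satisfying $W_g=w$.

On the query $\boldsymbol q(g,w,\nu)$, the scheme sees the same data for both inputs and returns the same answer. By (10), the two correct outputs differ by at least $\tanh(\eta)/(2s)$. Hence $\mathcal E\ge\tanh(\eta)/(4s)$. ∎
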